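# Efficient Index Estimation for Sparsely Sampled Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Index models are a flexible way to regress a response on several functional predictors. When each predictor is recorded with error at only a few times, the known rates for the index functions deteriorate with the number of indices, $d$. For continuously distributed times, the rate of Radchenko, Qiao and James (2015) is parametric only when $d=1$. We show that in their model this deterioration can be removed, and we determine the optimal asymptotic variance. Our method, *Polynomial Instrument Moment Estimation* (PIME), is root-$n$ consistent and asymptotically normal for every $d$. This holds for discrete or continuous sampling times, for scalar or functional responses, and without any smoothness of the link. Under additional moment and non-degeneracy conditions, we derive the semiparametric efficiency bound and prove that PIME attains it.

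*Some key words*: Index Model; Sparse Functional Data; Measurement Error; Semiparametric Efficiency; Hermite Polynomials

## 1 Introduction

Regression on functional predictors $X_1(t),\ldots,X_p(t)$ calls for a reduction of dimension, and index models let the response guide that reduction. For a scalar response they take the form

$$Y=m(\mathbf P)+\varepsilon,\qquad \mathbf P=\Big(\int\beta_{jk}(t)X_j(t)\,dt:\ j\le p,\ k\le d_j\Big),\tag{1}$$

where the link $m$ and the $d=\sum_j d_j$ index functions are unknown. See James and Silverman (2005) and Chen *et al.* (2011) for densely observed curves.

In longitudinal studies each curve is seen only at a few times, and with error. Radchenko, Qiao and James (2015), hereafter RQJ, treated this case for Gaussian predictors in a finite basis. Their SIMFE method imputes the curves and then applies local linear smoothing. Assuming four derivatives, their Theorems 3–5 bound the error in the index functions by

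$$O_p\big(n^{-4/(D+4)}\log n+n^{-1/2}\big).\tag{2}$$

For times drawn from a finite set, $D=d$ with a scalar response and $D=d+1$ with a functional one. For continuous times and a scalar response, $D=d+d(d+1)/2$, so three indices already give $n^{-4/13}\log n$.

Several neighboring problems are better understood. When all subjects share one measurement error structure, surrogate methods reduce the problem to ordinary dimension reduction (Carroll and Li, 1992; Li and Yin, 2007; Zhang *et al.*, 2014). For sparse curves without a finite basis, Jiang *et al.* (2014) and Yao *et al.* (2015) study inverse regression, and Yan and Yao (2026) obtain minimax rates for linear regression. For error-free predictors, Yuan *et al.* (2023) reach the parametric rate for any $d$, given a differentiable link and a known predictor density. Efficiency theory for error-free predictors appears in Ma and Zhu (2014), Luo *et al.* (2014) and, for a single index, Xu *et al.* (2026). We know of no efficient estimator for (1) with sparsely observed predictors.

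In this article we construct one, called *Polynomial Instrument Moment Estimation* (PIME). It improves on (2) in three ways. First, its rate is $n^{-1/2}$ for every $d$, in all three settings of RQJ and also for functional responses with continuous times. Second, the link need not even be continuous, and $d_j+1$ measurements of the $j$th curve can suffice. Finally, PIME has a normal limit with the smallest attainable covariance.

Some of the ingredients are established. Hermite expansions are a standard tool for Gaussian index models (Dudeja and Hsu, 2018; Bietti *et al.*, 2023), and our identification argument uses smoothed gradients, as do Yuan *et al.* (2023). Reaching efficiency through a growing set of moment conditions goes back to Chamberlain (1987); see also Donald *et al.* (2003). The projection form of our information matrix follows Ai and Chen (2003), whose estimation theory requires smoothness and polynomially small approximation errors. Here the moment equations are instead *exactly* unbiased at every polynomial degree. The main work is to show that these equations identify the indices under sparse sampling and lose no information.

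Section 2 describes the model and the method. Section 3 states the results. The assumptions and all proofs are in the Appendix.

## 2 PIME

Section 2.1 sets up one model for both kinds of response. Section 2.2 develops the fitting method, and Section 2.3 discusses tuning.

### 2.1 Scalar and Functional Responses

We observe $n$ independent and identically distributed subjects and usually omit the subject label. As in RQJ, $X_j(t)=\mathbf s_j(t)^\top\delta_j$ and $\boldsymbol\beta_j(t)=B_j^\top\mathbf s_j(t)$. Here $\mathbf s_j$ is a known continuous orthonormal basis of dimension $q_j$ on $[0,1]$, and $B_j$ is a $q_j\times d_j$ matrix of rank $d_j\ge1$. Stack the $\delta_j$ into $\delta\in\mathbb R^q$ and let $B=\mathrm{diag}(B_1,\ldots,B_p)$, so that $\mathbf P=B^\top\delta$.

The $j$th curve is measured at $T_j$ times. Let $\mathbf t$ be the configuration of all these times, and let $S$ be the block diagonal matrix with the corresponding rows $\mathbf s_j(t)^\top$. The measurements are

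$$\mathbf W=S\delta+\sigma\mathbf e,\qquad \delta\sim\mathcal N(\mu,\Delta),\qquad \mathbf e\sim\mathcal N(0,I).$$

The response is recorded at times $u_1,\ldots,u_N\in[0,1]$, drawn from a distribution $\pi$. Write $\mathcal D=(\mathbf t,N,u_1,\ldots,u_N)$ for the design and $Z=(\mathcal D,\mathbf W)$. The model is

$$Y_k=m(u_k,\mathbf P)+\varepsilon_k,\quad k\le N,\qquad E(\boldsymbol\varepsilon\mid\delta,Z)=0.\tag{3}$$

The error condition is the one RQJ use to prove their Theorem 1. It allows heteroscedasticity and correlation within a subject. A scalar response is the case where $N=1$ and $\pi$ is a point mass.

Only the column space of $B_j$ is identified. After reordering the basis, we take its leading $d_j\times d_j$ block to be the identity, and we collect the free entries of all the $B_j$ in $b$. Put $\theta=(\mu,\Delta,\sigma^2)$ and $\zeta=(b,\theta)$.

For a function $f(u,\delta)$ define

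$$\mathbf f=(f(u_k,\delta))_{k\le N},\qquad \mathcal E_\theta f=E_\theta(\mathbf f\mid Z),$$

and drop the subscript at the true $\theta$. We write $h\circ B'$ for $h(u,B'^\top\delta)$, and simply $h$ when $B'$ is the true $B$. Thus $g=\mathcal Em$ equals $E(\mathbf Y\mid Z)$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. The symbol $\|\cdot\|$ denotes the $L^2$ norm, taken under $\pi\otimes\mathcal N(\mu,\Delta)$ for functions of $(u,\delta)$.

### 2.2 The PIME Fitting Method

Fix an integer $K\ge2$ and divide $[0,1]$ into dyadic *cells* of length $2^{-\lfloor\log_2K\rfloor}$. A subject's *stratum* records $(T_1,\ldots,T_p,N)$ and the cells containing $u_1,\ldots,u_N$.

Let $\mathcal F_K$ consist of the functions $f(u,\delta)$ that, on each cell, equal a polynomial in $\delta$ of degree at most $K$. Let $\mathcal H$ be the square integrable functions of $(u,\mathbf P)$, and set $\mathcal H_K=\mathcal H\cap\mathcal F_K$. Denote by $m_K$ the projection of $m$ on $\mathcal H_K$, and let $g_K=\mathcal Em_K$.

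An *instrument of order $K$* is a vector $A(Z)\in\mathbb R^N$ whose entries are polynomials in $\mathbf W$ of degree at most $K$, with coefficients that are bounded functions of $\mathbf t$ and the stratum. We call any square integrable $A(Z)$ *orthogonal* if $E(A^\top\mathcal Eh)=0$ for all $h\in\mathcal H$.

**Theorem 1** *Assume A1 of Appendix A and $E|\mathbf Y|^2<\infty$. Every instrument $A$ of order $K$ satisfies*

$$E\{A^\top(\mathbf Y-g_K)\}=0.\tag{4}$$

*Moreover, $A$ is orthogonal as soon as $E(A^\top\mathcal Eh)=0$ for all $h\in\mathcal H_K$.*

Equation (4) holds however poorly $m_K$ approximates $m$. There is therefore no smoothing bias to balance against variance, and this balance is the source of the first term in (2).

**Step One**

Estimate $\mu$ by minimizing $\sum_i|\mathbf W_i-S_i\mu|^2$. Then estimate $(\Delta,\sigma^2)$ by minimizing

$$\sum_i\big|(\mathbf W_i-S_i\tilde\mu)(\mathbf W_i-S_i\tilde\mu)^\top-S_i\Delta S_i^\top-\sigma^2I\big|^2 .$$

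Call the result $\tilde\theta$. Let $h_\alpha$ be the cellwise polynomial link of degree at most $K$ with monomial coefficients $\alpha$, omitting cells that contain no response time. Obtain $(\tilde b,\tilde\alpha)$ by minimizing

$$\sum_i\big|\mathbf Y_i-\mathcal E_{\tilde\theta}(h_\alpha\circ B)(Z_i)\big|^2\tag{5}$$

over $\alpha$ and full rank block diagonal $B$, and then normalizing. The conditional expectations are Gaussian moments, so they have closed forms.

**Step Two**

Let $\Phi(Z;\theta)$ be the matrix with $N$ rows and the following columns:

1. $\mathcal E_\theta\phi$, where $\phi$ is a cell indicator times a monomial in $\delta$ of degree at most $K$;
2. a coordinate vector of $\mathbb R^N$, times a stratum indicator, times a monomial in $(\mathbf t,\mathbf W)$ of degree at most $K$.

Let $\dot\ell$ be the gradient in $\zeta$ of the log density of $\mathbf W$ given $\mathbf t$. Its entries for $b$ are zero. For $\vartheta=(\zeta,\alpha)$ define

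$$U(\vartheta)=\begin{pmatrix}\Phi(Z;\theta)^\top\{\mathbf Y-\mathcal E_\theta(h_\alpha\circ B)\}\\ \dot\ell\end{pmatrix}.$$

With bars denoting sample means, put $\hat\Gamma=-\partial_\vartheta\bar U(\tilde\vartheta)$ and $\hat\Omega=\overline{UU^\top}(\tilde\vartheta)+e^{-K}I$. PIME takes a single generalized method of moments step:

$$\hat\vartheta=\tilde\vartheta+(\hat\Gamma^\top\hat\Omega^{-1}\hat\Gamma)^{-1}\hat\Gamma^\top\hat\Omega^{-1}\bar U(\tilde\vartheta).\tag{6}$$

The estimated index functions are $\hat{\boldsymbol\beta}_j=\hat B_j^\top\mathbf s_j$. We write $\hat\Sigma$ for the $\zeta$ block of $(\hat\Gamma^\top\hat\Omega^{-1}\hat\Gamma)^{-1}$. All these quantities are well defined with probability tending to one, and may be set arbitrarily otherwise.

### 2.3 Selection of tuning parameters

Given the $q_j$ and $d_j$, the only tuning parameter is $K$. We require

$$K\to\infty,\qquad K\log K=o(\log n).\tag{7}$$

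For example, $K=2+\lfloor\sqrt{\log n}\rfloor$ works for every link and design covered below.

If a valid ordering of the basis is not known, normalize the rows of $\tilde B_j$ that have the largest absolute minor. By the consistency of Step One, this selects one of finitely many valid normalizations with probability tending to one.

## 3 Theoretical Results

As in RQJ, the $q_j$ and $d_j$ are fixed and known, and accuracy is measured by

$$r(\hat{\boldsymbol\beta}_j,\boldsymbol\beta_j)=\min_{R\in\mathbb R^{d_j\times d_j}}\Big(\int|R\hat{\boldsymbol\beta}_j(t)-\boldsymbol\beta_j(t)|^2dt\Big)^{1/2}.$$

**Theorem 2** *Suppose that (7) and assumptions A1–A3 of Appendix A hold. There is a mean zero function $\psi$, not depending on the sequence $K$, such that*

$$\sqrt n(\hat\zeta-\zeta)=n^{-1/2}\sum_{i=1}^n\psi(\mathbf Y_i,Z_i)+o_p(1).$$

*The matrix $\Sigma=E\psi\psi^\top$ is finite and positive definite, and $\hat\Sigma\to\Sigma$ in probability. In particular, $\sqrt n(\hat\zeta-\zeta)\to\mathcal N(0,\Sigma)$ in distribution and, for every $d$,*

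$$r(\hat{\boldsymbol\beta}_j,\boldsymbol\beta_j)=O_p(n^{-1/2}),\qquad j=1,\ldots,p.$$

Theorem 2 needs only slightly more than two moments of the response, where RQJ assume five, and it needs no derivatives. Their conditions A5, B5 and C5 also involve a density for $E(\delta\mid Z)$, which exists on $\mathbb R^q$ only if $S$ has rank $q$. Our design condition allows far fewer measurements than basis functions.

We turn to optimality. Let $\dot\ell_{P|W}$ be the score for $\zeta$ in the normal distribution of $\mathbf P$ given $Z$, and set

$$\dot g=E(\mathbf m\,\dot\ell_{P|W}^\top\mid Z),\qquad V=\mathrm{Cov}(\mathbf Y\mid Z),\qquad J=E\dot\ell\dot\ell^\top .$$

The matrix $\dot g$ is the derivative of $g$ in $\zeta$, and it exists even if $m$ is discontinuous. Obtain $G$ by subtracting from each column of $\dot g$ its projection on the closure of $\mathcal E\mathcal H$, in the inner product $E(a^\top V^{-1}a')$. Define

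$$\ell^*=G^\top V^{-1}(\mathbf Y-g)+\dot\ell,\qquad \mathcal I=E\ell^*\ell^{*\top}=E(G^\top V^{-1}G)+J .$$

**Theorem 3** *Under (7) and A1–A4, the matrix $\mathcal I$ is nonsingular and $\psi=\mathcal I^{-1}\ell^*$. Hence $\Sigma=\mathcal I^{-1}$.*

Assumption A4 still asks for no smoothness. It allows any measurable link of at most exponential growth, so $V$ may be unbounded. The next result shows that no estimator improves on $\mathcal I^{-1}$, even if the design distribution is known.

**Theorem 4** *Let $\mathcal M$ be the set of laws of $(\mathbf Y,Z)$ generated under A1–A5, for given bases, dimensions and design distribution. Through each law in $\mathcal M$ pass submodels $\tau\mapsto Q_{\tau,\xi}\in\mathcal M$, differentiable in quadratic mean, whose scores $\xi$ form a linear space and for which $\mathcal I^{-1}\ell^*$ is the efficient influence function. For every estimator $\check\zeta$ and every bounded, continuous, bowl-shaped loss $w$,*

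$$\sup_F\liminf_{n\to\infty}\max_{\xi\in F}E_{1/\sqrt n,\xi}\,w\Big(\sqrt n\big\{\check\zeta-\zeta(Q_{1/\sqrt n,\xi})\big\}\Big)\ \ge\ \int w\,d\mathcal N(0,\mathcal I^{-1}),$$

*where $F$ ranges over finite sets of scores. Under (7), PIME is regular along these submodels and attains equality.*

The bound exploits the fact that one link generates the regressions for all configurations. The finite-set analysis of SIMFE instead gives each configuration its own link. The cost of that relaxation can be arbitrarily large.

For an example, take a scalar response, $p=d=1$, curves in the span of $t$ and $t^2$, the identity link and independent normal errors. Fix four positive times at which $X(t)$ is correlated with $\mathbf P$. A fraction $\nu$ of subjects is seen at all four, and each remaining subject at one of them, chosen uniformly.

The means and variances of the single measurements determine $\theta$, because $1,t^2,t^3,t^4$ are linearly independent on the four times. Their covariances with $Y$ are proportional to $\mathbf s(t)^\top\Delta B$, whatever the link. These moments give a regular estimator of $b$, so the asymptotic variance of PIME stays bounded as $\nu\to0$. With unrelated links, however, $b$ can be changed while the law of the one-point subjects is held fixed. That submodel has information $O(\nu)$, so the variance bound becomes at least of order $1/\nu$.

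The limits in Theorems 2 and 3 are for a fixed law and a global minimizer of (5). Efficiency refers to model (3). Further restrictions, such as independence of $\boldsymbol\varepsilon$ from $(\mathbf t,\mathbf e)$, leave Theorems 2 and 3 intact but could permit a smaller variance. We make no claim about finite sample performance.

## A Theoretical Assumptions

**A1.** The counts $T_j$ and $N\ge1$ are bounded, $\Delta$ is positive definite and $\sigma>0$. Given $\mathcal D$, the vectors $\delta$ and $\mathbf e$ are independent with the stated normal laws. Given $(\mathbf t,N)$, the $u_k$ are independent draws from $\pi$. For some $C$, each dyadic interval of length $l$ has $\pi$-probability either zero or at least $e^{-C/l}$.

**A2.** (a) If $\dot\Delta$ is symmetric, and $S\dot\mu=0$ and $S\dot\Delta S^\top+\dot\sigma^2I=0$ almost surely, then $(\dot\mu,\dot\Delta,\dot\sigma^2)=0$.

(b) There are sets $\mathcal T_j$ such that $\{\mathbf s_j(t):t\in\mathcal T_j\}$ is a basis of $\mathbb R^{q_j}$, and any selection of at most $d_j+1$ points from each $\mathcal T_j$ is contained in some configuration in the support of $\mathbf t$.

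**A3.** $E|\mathbf Y|^{2+\epsilon_0}<\infty$ for some $\epsilon_0>0$. Each $d_j$ is minimal: no nonzero $a\in\mathbb R^d$ supported in a single block satisfies $m(u,x+\tau a)=m(u,x)$ almost everywhere for all $\tau$.

**A4.** $\sup_uE|m(u,\mathbf P)|^k<\infty$ for every $k$. For some $c,C>0$, we have $\mathrm{Cov}(\boldsymbol\varepsilon\mid\delta,Z)\succeq cI$ and $E(|\boldsymbol\varepsilon|^{2+\epsilon_0}\mid\delta,Z)\le C$.

**A5.** For each $Z$, the conditional laws of $\mathbf Y$ given $(\delta,Z)$ have the same null sets for all $\delta$.

The condition on $\pi$ holds if $\pi$ has finite support or a density bounded away from zero. Assumption A2(a) says that $\theta$ is identified, which the proofs of RQJ also use. One configuration of rank $q$ in the support implies A2(b). Both parts of A2 hold if, given the counts, the times are drawn independently from positive densities and $\Pr(T_j\ge d_j+1\text{ for all }j)>0$. Errors with a positive conditional density satisfy A5.

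## B Proof of Theorem 1

We use two standard Gaussian facts (Janson, 1997, Chapters 4 and 5). The $l$th *Hermite component* of a function of a Gaussian vector is its projection on the polynomials of degree $l$ that are orthogonal to all lower degrees.

**(G1)** Let $\xi$ and $\xi'$ be nondegenerate and jointly Gaussian. The map $f(\xi)\mapsto E\{f(\xi)\mid\xi'\}$ sends $l$th Hermite components to $l$th Hermite components. It multiplies their norms by factors in $[\rho_-^l,\rho_+^l]$, where $\rho_\pm^2$ are the extreme eigenvalues of $\mathrm{Cov}(\xi)^{-1}\mathrm{Cov}\{E(\xi\mid\xi')\}$.

**(G2)** For $0<r<1$, let $\Lambda_r$ multiply the $l$th Hermite component by $r^l$. Then $\Lambda_r$ is a contraction from $L^2$ to $L^{1+r^{-2}}$.

The adjoint of $\mathcal E$ is

$$\mathcal E^*A(u,\delta)=\sum_kE\big(1\{k\le N\}A_k\mid u_k=u,\delta\big).$$

If $A$ has order $K$, then A1 and (G1) give $\mathcal E^*A\in\mathcal F_K$. The conditional expectation of $\mathcal E^*A$ given $(u,\mathbf P)$ then lies in $\mathcal H_K$. Consequently $E\{A^\top\mathcal E(h-h_K)\}=0$ for every $h\in\mathcal H$, where $h_K$ is the projection of $h$ on $\mathcal H_K$. This proves the second claim, and $h=m$ gives (4). ∎

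## C Proof of Theorem 2

Constants $c,C>0$ do not depend on $K$ or $n$. The letter $L$ denotes a quantity of the form $\exp(CK\log K)$ and may change from line to line. By (7), $L=n^{o(1)}$. We write $\tilde O(a_n)$ for $O_p(La_n)$.

Cells of positive probability have probability at least $e^{-CK}$. With probability tending to one they are exactly the occupied cells, and we ignore all others. Converting between monomials and Hermite polynomials shows that the coefficient norm and the $L^2$ norm of a cellwise polynomial of degree at most $K$ agree up to a factor $L$. This is uniform over compact sets of nondegenerate normal laws.

Let $f_K$ denote the projection of $f$ on $\mathcal F_K$. It is obtained by Hermite truncation and averaging over cells. Hence (G1) and Jensen's inequality give

$$\|\mathcal Ef_K\|\le\|\mathcal Ef\|\le C\|f\|.\tag{8}$$

If $f$ is a function of $(u,B'^\top\delta)$, then so is $f_K$.

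Finally, the covariance of $(\delta,\mathbf W)$ given $\mathbf t$ has eigenvalues bounded away from zero and infinity, uniformly in $\mathbf t$. For this pair, $\rho_+\le\bar\rho$ for a constant $\bar\rho<1$.

### C.1 Identification

Let $\alpha_K$ be the coefficient vector of $m_K$, and put $\vartheta_K=(\zeta,\alpha_K)$.

**Lemma 1** *The following holds for all large $K$. Let $B'$ be block diagonal with the same block sizes and ranks as $B$, and let $\Pi'$ project on its column space. Let $f=h\circ B'\in\mathcal F_K$ and $\epsilon=\|\mathcal E(f-m_K)\|$. Then*

$$|(I-\Pi')B|\le C\epsilon,\qquad \|f-m_K\|\le L\epsilon.\tag{9}$$

*If $\epsilon\le c$, then $f$ has normalized coordinates $(b',\alpha')$ satisfying $|b'-b|+|\alpha'-\alpha_K|\le L\epsilon$.*

*Proof.* We begin with two choices. Expand each row of the first factor in $\det(B'^\top\Delta B')\ne0$ in the basis from A2(b). By multilinearity, we can choose $d_j$ points from each $\mathcal T_j$ whose $d\times q$ design matrix $S_{B'}$ makes $S_{B'}\Delta B'$ invertible.

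Next choose $K_0$ such that $m_{K_0}$ is not invariant along any direction supported in one block. This is possible because $m_K\to m$ in $L^2$. If such unit directions existed for every $K$, a subsequence would converge within one block. Continuity of translation in local $L^2$ would then contradict A3. Assume $K\ge K_0$.

For $\phi\in\mathcal F_{K_0}$ define $F_\phi(u,x)=E\phi(u,\delta+\Delta x)$. Exponential tilting gives

$$F_\phi(u,S^\top y)=\frac{E\{\phi(u,\delta)e^{y^\top\mathbf W}\mid\mathbf t\}}{E(e^{y^\top\mathbf W}\mid\mathbf t)}.$$

Suppose that $\mathcal E\phi=0$. Then $F_\phi(u,\cdot)$ vanishes on the row space of $S$ for almost every $\mathbf t$, and by continuity for every $\mathbf t$ in the support. By A2(b), it vanishes on the span of the rows of $S_B$ together with any one further basis row. These further rows span $\mathbb R^q$, so $\nabla F_\phi(u,x)=0$ for $x$ in the row space of $S_B$. Since $\mathcal F_{K_0}$ is finite dimensional, each fixed such pair $(u,x)$ therefore satisfies

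$$|\nabla F_\phi(u,x)|\le C\|\mathcal E\phi\|\qquad\text{for all }\phi\in\mathcal F_{K_0}.\tag{10}$$

The vector $\Delta^{-1}\nabla F_{f_{K_0}}(u,x)$ lies in the column space of $B'$, whereas

$$\Delta^{-1}\nabla F_{m_{K_0}}(u,x)=Bw(u,x),\qquad w(u,x)=E\nabla m_{K_0}(u,\mathbf P+B^\top\Delta x).$$

As $x$ ranges over the row space of $S_B$, the shift $B^\top\Delta x$ covers $\mathbb R^d$. Gaussian smoothing is injective on polynomials. By the choice of $K_0$, there are thus finitely many pairs $(u,x)$ such that, for each $j$, the $j$th blocks of the vectors $w(u,x)$ span $\mathbb R^{d_j}$. At these pairs, (10) and (8) give $|(I-\Pi')Bw(u,x)|\le C\epsilon$. Because $(I-\Pi')B$ is block diagonal, the first bound in (9) follows.

For the second bound, apply (G1) to $(B'^\top\delta,\mathbf W)$. The number $\rho_-$ is continuous in $(B',\mathbf t)$, and it is positive when $S$ contains the rows of $S_{B'}$. By A2(b), $E\rho_-^2>0$. Compactness of the set of column spaces makes this lower bound uniform in $B'$. Hence every $\phi\in\mathcal F_K$ that is a function of $(u,B'^\top\delta)$ satisfies

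$$\|\mathcal E\phi\|^2\ge E(\rho_-^{2K})\|\phi\|^2\ge c^K\|\phi\|^2.$$

The first bound in (9) gives $\|m_K\circ(\Pi'B)-m_K\|\le L\epsilon$. Taking $\phi=f-m_K\circ(\Pi'B)$ now proves the second.

For small $\epsilon$, the leading blocks of $\Pi'B$ are close to the identity. After normalization, $|B'-B|\le C\epsilon$. Then $\|(h_{\alpha'}-m_K)\circ B'\|\le L\epsilon$, which bounds $|\alpha'-\alpha_K|$. ∎

### C.2 Linear Expansion

Put $\Gamma=-E\partial_\vartheta U(\vartheta_K)$ and $\Omega=E\,UU^\top(\vartheta_K)+e^{-K}I$. Define $\dot g_K$ like $\dot g$, with $m_K$ in place of $m$.

By Theorem 1, $EU(\vartheta_K)=0$. The $\theta$-derivatives of the columns of $\Phi$ are also instruments of order $K$, so they contribute nothing to $\Gamma$. Thus, for $a=(a_1,\gamma)$ and $A=\Phi a_1$,

$$\Gamma^\top a=\Big(E(\dot g_K^\top A)+J\gamma,\ \ \big\{E(A^\top\mathcal Eh_l)\big\}_l\Big),\tag{11}$$

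where the $h_l$ form the monomial basis of $\mathcal H_K$.

All dimensions are polynomial in $K$. On a ball of small fixed radius about $\vartheta_K$, the Gaussian moment formula bounds $U$, $\Phi^\top\Phi$ and their first two derivatives by

$$L(1+|\mathbf Y|)(1+|\mathbf W|)^{2K+2}.\tag{12}$$

By Hölder's inequality, (12) has $L^{2+\epsilon_0/2}$ norm at most $L$. In particular, $\Gamma$, $\Omega$ and $\Omega^{-1}$ have norms at most $L$.

We claim that $|\Gamma x|\ge|x|/L$ for all $x=(\dot b,\dot\theta,\dot\alpha)$. First let $\dot\theta=0$, and let $\dot f\in\mathcal F_K$ be the derivative of $h_\alpha\circ B$ in direction $x$. Differentiating the last bound of Lemma 1 gives $|x|\le L\|\mathcal E\dot f\|$. The first group of instruments provides an $a$ with $|a|\le L|x|$, $\gamma=0$ and $A=\mathcal E\dot f$. Therefore

$$L|x|\,|\Gamma x|\ge a^\top\Gamma x=\|\mathcal E\dot f\|^2\ge|x|^2/L.$$

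For general $x$, the $\theta$ block of $J$ is nonsingular by A2(a), so $|\dot\theta|\le C|\Gamma x|$. Applying the special case to $(\dot b,0,\dot\alpha)$ and using $|\Gamma|\le L$ proves the claim.

Now consider Step One. By A2(a), the two linear least squares problems give $\tilde\theta-\theta=O_p(n^{-1/2})$. Let $x$ be the coefficient vector of $f-m_K$ for a candidate $f=h\circ B'$. The value of (5) at $f$, minus its value at $m_K$, equals $n(x^\top\hat Hx-2x^\top\hat y)$. Here $\hat H$ is the sample Gram matrix of the first group of instruments, and $\hat y$ is the corresponding part of $\bar U(b,\tilde\theta,\alpha_K)$.

Chebyshev's inequality, (12) and Lemma 1 give $\hat y=\tilde O(n^{-1/2})$ and, uniformly over candidates,

$$x^\top\hat Hx\ge\|\mathcal E(f-m_K)\|^2-\tilde O(n^{-1/2})|x|^2\ge\{1/L-\tilde O(n^{-1/2})\}|x|^2.$$

The candidates form a closed set, by compactness of the set of column spaces. A minimizer therefore exists with probability tending to one, and it has $x=\tilde O(n^{-1/2})$. Lemma 1 yields $\tilde\vartheta-\vartheta_K=\tilde O(n^{-1/2})$.

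For Step Two, (12) gives $\bar U(\vartheta_K)=\tilde O(n^{-1/2})$, $\hat\Gamma-\Gamma=\tilde O(n^{-1/2})$ and

$$\bar U(\tilde\vartheta)=\bar U(\vartheta_K)-\Gamma(\tilde\vartheta-\vartheta_K)+\tilde O(n^{-1}).$$

Independent centered variables satisfy $E|\sum_i\xi_i|^s\le2\sum_iE|\xi_i|^s$ for $1\le s\le2$ (von Bahr and Esseen, 1965). Together with (12), this gives $\hat\Omega-\Omega=\tilde O(n^{-\eta})$ for some $0<\eta\le1/2$. All the population inverses in (6) have norm at most $L$, so

$$\hat\vartheta-\vartheta_K=(\Gamma^\top\Omega^{-1}\Gamma)^{-1}\Gamma^\top\Omega^{-1}\bar U(\vartheta_K)+\tilde O(n^{-1/2-\eta}).$$

Fix a vector $v$. We have shown that

$$\sqrt n\,v^\top(\hat\zeta-\zeta)=n^{-1/2}\sum_i\psi_n(\mathbf Y_i,Z_i)+o_p(1),\qquad \psi_n=a_n^\top U(\vartheta_K),\tag{13}$$

where $a_n$ minimizes $a^\top\Omega a$ subject to $\Gamma^\top a=(v,0)$. If $M_n$ denotes the minimum value, the same bounds give $v^\top\hat\Sigma v=M_n+o_p(1)$.

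### C.3 The Limit of the Influence Function

**Lemma 2** *If $A$ is an orthogonal instrument of order $K$, then*

$$E\{(\dot g-\dot g_K)^\top A\}+E\{\dot\ell\,A^\top(g-g_K)\}=0.$$

*Proof.* Let $f=m-m_K$. Factoring the density of $(\mathbf P,\mathbf W)$ given $\mathbf t$ in its two orders gives $\dot\ell_{P|W}+\dot\ell=\dot\ell_{W|P}+\dot\ell_P$. The left side therefore equals

$$E(A^\top\mathbf f\,\dot\ell_{W|P})+E(A^\top\mathbf f\,\dot\ell_P).$$

By A3, the entries of $f\dot\ell_P$ belong to $\mathcal H$, so the second term vanishes. For the first term, hold the function $A$ fixed and note that

$$E(A_k\dot\ell_{W|P}\mid\mathbf P,\mathcal D)=\partial_\zeta E_\zeta(A_k\mid\mathbf P,\mathcal D).$$

This is a polynomial in $\mathbf P$ of degree at most $K$, with coefficients depending only on $\mathbf t$ and the stratum. Since $f\perp\mathcal H_K$, the first term vanishes too. ∎

The column spans of $\Phi(Z;\theta)$ increase with $K$. Let $\mathcal K$ be the linear space of orthogonal members of their union, and define the affine set

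$$\mathcal G_v=\big\{A^\top(\mathbf Y-g)+\gamma^\top\dot\ell:\ A\in\mathcal K,\ E(\dot g^\top A)+J\gamma=v\big\}.$$

Write $\psi_n=A_n^\top(\mathbf Y-g)+R_n$, where $R_n=A_n^\top(g-g_K)+\gamma_n^\top\dot\ell$ is a function of $Z$. By (11) and Theorem 1, $A_n\in\mathcal K$. By (11) and Lemma 2,

$$E(\dot g^\top A_n)+E(\dot\ell R_n)=v.$$

Replacing $R_n$ by its projection on the span of $\dot\ell$ therefore produces an element $\psi_n'\in\mathcal G_v$ with $\psi_n-\psi_n'\perp\psi_n'$. In particular, $\mathcal G_v$ is nonempty. Let $\psi_v$ be the element of least norm in its closure. Then

$$M_n\ge\|\psi_n\|^2=\|\psi_v\|^2+\|\psi_n'-\psi_v\|^2+\|\psi_n-\psi_n'\|^2.\tag{14}$$

For a matching upper bound, fix $\omega=A^\top(\mathbf Y-g)+\gamma^\top\dot\ell\in\mathcal G_v$. For large $K$, each entry of $\dot\ell$ times $A$ is an instrument of order $K$. Theorem 1 and Lemma 2 then give $E(\dot g_K^\top A)=E(\dot g^\top A)$. Thus $(A,\gamma)$ satisfies the constraint defining $M_n$, and it has a coefficient vector of norm $K^{O(1)}$. It follows that

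$$M_n\le\|\omega+A^\top(g-g_K)\|^2+e^{-K}K^{O(1)}.$$

Given $\mathcal D$, facts (G1) and (G2) bound the $L^{1+\bar\rho^{-2}}$ norm of the $k$th entry of $g-g_K$ by the $L^2$ norm of $(m-m_K)(u_k,\cdot)$. Hölder's inequality yields $\|A^\top(g-g_K)\|\le C_A\|m-m_K\|\to0$. Hence $\limsup M_n\le\|\omega\|^2$, and taking the infimum over $\omega$ gives $\limsup M_n\le\|\psi_v\|^2$.

By (14), $\psi_n\to\psi_v$ in $L^2$ and $M_n\to\|\psi_v\|^2$. Since $\psi_n$ is linear in $v$, we can write $\psi_v=v^\top\psi$. These functions have mean zero, so $v^\top\psi$ may replace $\psi_n$ in (13).

Finally, every $\omega\in\mathcal G_v$ satisfies $E\{\omega(\dot\ell_{P|W}+\dot\ell)\}=v$. The Cauchy–Schwarz inequality gives $\|\psi_v\|\ge c|v|$, so $\Sigma$ is positive definite. The rate follows from $r(\hat{\boldsymbol\beta}_j,\boldsymbol\beta_j)\le|\hat B_j-B_j|$. ∎

## D Proof of Theorem 3

Write $\|A\|_V^2=E(A^\top VA)$. By A4, $\|A\|\le C\|A\|_V$.

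**Lemma 3** *Every orthogonal $A$ with $\|A\|_V<\infty$ is a limit in $\|\cdot\|_V$ of elements of $\mathcal K$.*

*Proof.* By A4, $V$ lies between constant multiples of $I+\mathrm{Cov}(\mathbf m\mid Z)$, so in this proof we replace it by that matrix. Condition on $\mathcal D$ and standardize $\mathbf W$ to $z\sim\mathcal N(0,I_T)$, where $T=\sum_jT_j$. All constants below are uniform in $\mathcal D$.

*Growth of $V$.* For a unit vector $a$, let $\varphi(z)=\log a^\top V(z)a$. If $\mathbf m'$ is a conditionally independent copy of $\mathbf m$, then

$$e^{\varphi(z)}=E\big[1+\tfrac12\{a^\top(\mathbf m-\mathbf m')\}^2\mid z\big].$$

Writing out the conditional normal densities expresses this as $e^{-z^\top Qz}$ times the Laplace transform of a positive measure, with $|Q|\le C$. Hence $\varphi(z)+C|z|^2$ is smooth and convex.

The density of $z$ given $\mathbf P$ is bounded. By Bayes' rule, the density of $\mathbf P$ given $z$ is at most $Ce^{|z|^2/2}$ times its marginal density. Jensen's inequality and A4 then give, for every $k\ge1$,

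$$0\le\varphi(z)\le\log\big[1+\{E(|\mathbf m|^{2k}\mid z)\}^{1/k}\big]\le C_k+|z|^2/(2k).$$

Apply convexity along a step of length $l=(1+|z|)/\sqrt k$ in the gradient direction. This gives

$$l\,|\nabla\varphi(z)|\le C_k+(|z|+l)^2/(2k)+Cl^2\le C_k+(2+C)l^2,$$

where $C$ does not depend on $k$. Taking $k$ large yields $|\nabla\varphi(z)|\le C+|z|/4$. Integrating along a segment, we obtain for all $a$, $x$ and $y$

$$|V(x)^{1/2}a|\le\exp\Big\{C|x-y|+\frac{|x+y||x-y|+|x-y|^2}{16}\Big\}|V(y)^{1/2}a|.\tag{15}$$

*A uniform bound for $\Lambda_r$.* Let $\phi$ be the standard normal density on $\mathbb R^T$, and put $\tau=(1-r)/(1+r)$. Mehler's formula states that $\Lambda_rA(x)=EA(rx+\sqrt{1-r^2}\,z)$. Equivalently,

$$\phi(x)^{1/2}\Lambda_rA(x)=\int\frac{\exp\{-|x-y|^2/(8\tau)-\tau|x+y|^2/8\}}{\{2\pi(1-r^2)\}^{T/2}}\,\phi(y)^{1/2}A(y)\,dy.$$

We have $\tau\le1-r^2\le1$ and $2|x+y||x-y|\le\tau|x+y|^2+|x-y|^2/\tau$. The kernel above, multiplied by the exponential factor in (15), is therefore at most

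$$C\tau^{-T/2}\exp\{-|x-y|^2/(64\tau)\}.$$

Its integral is bounded uniformly in $\tau$. Apply Young's convolution inequality to $\phi^{1/2}|V^{1/2}A|$ and then average over $\mathcal D$. This proves

$$\|\Lambda_rA\|_V\le C\|A\|_V,\qquad 0<r<1.$$

For bounded $A$, dominated convergence gives $\|\Lambda_rA-A\|_V\to0$ as $r\to1$. Bounded functions are dense, so the same holds whenever $\|A\|_V<\infty$.

*Reduction to polynomials in $\mathbf W$.* Let $A$ be orthogonal, with Hermite components $A^{(l)}$ given $\mathcal D$. Each component is orthogonal, because (G1) gives

$$E(A^{(l)\top}\mathcal Eh)=E(A^\top\mathcal Eh^{(l)})=0.$$

Every moment of $|V|$ given $\mathcal D$ is bounded. By (G2) and Hölder's inequality, $\|\Lambda_rA'\|_V\le C_r\|A'\|$ for all $A'$. Thus $\sum_{l\le k}r^lA^{(l)}\to\Lambda_rA$ in $\|\cdot\|_V$ as $k\to\infty$. We may therefore assume that $A$ has some fixed degree $k$ in $\mathbf W$, with coefficients in $L^2(\mathcal D)$. On such functions, $\|\cdot\|_V$ and $\|\cdot\|$ are equivalent.

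*Approximation of the coefficients.* Products of stratum indicators and monomials in $\mathbf t$ span a dense subspace of $L^2(\mathcal D)$. We can thus approximate $A$ by some $A'$ of degree at most $k$ in $\mathbf W$ that lies in the span of $\Phi$ for some $K\ge k$.

Let $\mathcal H'$ consist of the members of $\mathcal H_K$ of degree at most $k$. Subtract from $A'$ its unweighted projection on $\mathcal E\mathcal H'$, and call the result $A''$. Since $A$ is orthogonal, $\|A''-A'\|\le\|A'-A\|$. The function $A''$ remains in the span of $\Phi$ and has degree at most $k$. As in Appendix B, the projection of $\mathcal E^*A''$ on $\mathcal H$ belongs to $\mathcal H'$, so by construction it is zero. Hence $A''\in\mathcal K$. ∎

Let $\omega=A^\top(\mathbf Y-g)+R(Z)$ be square integrable, with $A$ orthogonal. The definition of $G$ gives $E(G^\top A)=E(\dot g^\top A)$, and hence

$$E(\ell^*\omega)=E(\dot g^\top A)+E(\dot\ell R).\tag{16}$$

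In particular, $E(\ell^*\omega)=v$ on the nonempty set $\mathcal G_v$. As $v$ is arbitrary, $\mathcal I$ is nonsingular. Among all $L^2$ solutions of $E(\ell^*\omega)=v$, the one of least norm is $v^\top\mathcal I^{-1}\ell^*$. It remains to show that this solution lies in the closure of $\mathcal G_v$.

Its coefficient of $\mathbf Y-g$ is $A=V^{-1}G\mathcal I^{-1}v$, which is orthogonal and has $\|A\|_V<\infty$. Lemma 3 and (16) provide elements $\omega_k\in\mathcal G_{v_k}$ converging to $v^\top\mathcal I^{-1}\ell^*$, with $v_k\to v$. Fix one element $\omega^{(l)}\in\mathcal G_{e_l}$ for each coordinate vector $e_l$. Then $\omega_k+\sum_l(v-v_k)_l\,\omega^{(l)}$ belongs to $\mathcal G_v$ and has the same limit. ∎

## E Proof of Theorem 4

Let $\chi_0=\boldsymbol\varepsilon1\{|\boldsymbol\varepsilon|\le C'\}$. By A4, $E(\chi_0\boldsymbol\varepsilon^\top\mid\delta,Z)\succeq cI/2$ for large $C'$. Center $\chi_0$ conditionally and multiply by the inverse of this matrix. The result is a bounded vector $\chi$ with

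$$E(\chi\mid\delta,Z)=0,\qquad E(\chi\boldsymbol\varepsilon^\top\mid\delta,Z)=I.$$

Call a bounded function $\kappa(\mathbf Y,\delta,Z)$ *admissible* if $E(\kappa\mid\delta,Z)=0$ and $E(\kappa\mathbf Y\mid\delta,Z)=\mathbf h$ for some bounded $h\in\mathcal H$. Every bounded $h$ arises in this way, through $\kappa=\mathbf h^\top\chi$.

*The submodels.* Fix a direction $\dot\zeta$ and an admissible $\kappa$. Let $(B_\tau,\theta_\tau)$ correspond to $\zeta+\tau\dot\zeta$, and set

$$H_\tau=I+(B_\tau-B)(B^\top B)^{-1}B^\top .$$

Draw $(\delta,Z)$ under $\theta_\tau$ and put $\delta'=H_\tau^\top\delta$, so that $B^\top\delta'=B_\tau^\top\delta$. Draw $\mathbf Y$ from its original conditional law evaluated at $(\delta',Z)$, reweighted by $1+\tau\kappa(\mathbf Y,\delta',Z)$.

This is model (3) with index matrix $B_\tau$ and link $m+\tau h$. It satisfies A1–A5 for small $\tau$. Minimality persists by the limiting argument used to choose $K_0$. The moment conditions persist by Hölder's inequality, and the reweighting changes conditional covariances only by bounded factors.

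In the variables $(\mathbf Y,\delta',Z)$, the parameter $\zeta$ enters only through a smooth nondegenerate Gaussian density. The path is therefore differentiable in quadratic mean, with no smoothness of $m$ required. Its score is the Gaussian score plus $\kappa$.

This differentiability passes to the observed pair $(\mathbf Y,Z)$, whose score $\xi$ is the conditional expectation of the full score (Bickel *et al.*, 1993, Proposition A.5.5). These scores form a linear space. Given $(\mathbf P,Z)$, the Gaussian score has mean $\dot\zeta^\top(\dot\ell_{P|W}+\dot\ell)$. Thus every square integrable $\omega=A^\top(\mathbf Y-g)+R(Z)$ satisfies

$$E(\omega\xi)=\dot\zeta^\top\{E(\dot g^\top A)+E(\dot\ell R)\}+E(A^\top\mathcal Eh).\tag{17}$$

By (16) and (17), $E(\mathcal I^{-1}\ell^*\xi)=\dot\zeta$. So $\mathcal I^{-1}\ell^*$ is an influence function for $\zeta$.

*Efficiency.* We must show that the entries of $\ell^*$ lie in the closure of the score space. Let $\omega(\mathbf Y,Z)\in L^2$ satisfy $E(\omega\xi)=0$ for every score. For any bounded $k(\mathbf Y,\delta,Z)$, the function

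$$\kappa=k-E(k\mid\delta,Z)-E(k\boldsymbol\varepsilon\mid\delta,Z)^\top\chi$$

is admissible with $h=0$. Since $E(\omega\kappa)=0$ for all such $k$,

$$\omega=E(\omega\mid\delta,Z)+\boldsymbol\varepsilon^\top E(\omega\chi\mid\delta,Z)\quad\text{almost surely}.$$

Hence $\omega$ is affine in $\mathbf Y$ given $(\delta,Z)$. For almost every $Z$, fix one $\delta$ at which this holds. By A5, the same affine formula holds almost surely given $Z$ alone. Therefore $\omega=A^\top(\mathbf Y-g)+R$, where

$$A=V^{-1}\mathrm{Cov}(\mathbf Y,\omega\mid Z),\qquad R=E(\omega\mid Z),\qquad \|A\|_V^2+\|R\|^2=\|\omega\|^2 .$$

Bounded functions are dense in $\mathcal H$, so (17) shows that $A$ is orthogonal and that $E(\dot g^\top A)+E(\dot\ell R)=0$. By (16), $E(\ell^*\omega)=0$. This proves that $\mathcal I^{-1}\ell^*$ is the efficient influence function.

The displayed lower bound is now the local asymptotic minimax theorem for a differentiable parameter with a linear tangent set (van der Vaart, 1998, Theorem 25.21). An estimator that is asymptotically linear with the efficient influence function is regular, with limit $\mathcal N(0,\mathcal I^{-1})$ along every submodel (van der Vaart, 1998, Lemma 25.23). By Theorems 2 and 3 this applies to PIME, and equality follows. ∎
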